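\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathbf i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\mathbb V\mathrm{ar}}
\newcommand{\bl}{\mathsf B}
\allowdisplaybreaks

\title{The Asymptotically Optimal Wasserstein Constant for Poisson Shot Noises, and Sharp Gaussian Approximation of Compound Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $I(f)$ be a random variable with unit variance in the first chaos of the Poisson space, and let $\beta$ be the integral of $|f|^3$. Khabou and Torrisi bound the Wasserstein distance between $I(f)$ and the standard Normal law by $\beta$. We prove the bound $c_*\beta+c\beta^2$, where $c$ is an absolute constant and $c_*=0.29765\ldots$ is explicit and cannot be lowered. We then consider compound Hawkes processes with non-negative marks having a third moment. For classical processes started at time zero with branching ratio at most one, and for subcritical stationary processes observed on convex windows, the Wasserstein and Kolmogorov distances have the same order as the coefficient of variation of the number of points, truncated at one. The constants do not depend on the fertility function, the branching ratio or the window. For marks with an exponential moment we also determine the exact range of the moderate deviation principle.
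\end{abstract}

\section{Introduction}

Poisson shot noises describe insurance losses, interference in wireless networks and the number of points of Poisson cluster and Hawkes processes. Once standardized, a shot noise is a first order Poisson integral $I(f)$, and its distance from a standard Normal variable $G$ is controlled by $\beta=\int|f|^3\,\dd\alpha$. Using \cite{LPS}, Khabou and Torrisi \cite[Theorems 4.1 and 5.1]{KT} obtain
\begin{equation}\label{eq:old}
d_W(I(f),G)\le\beta,
\end{equation}
together with a bound on the Kolmogorov distance $d_K$. They also derive moderate deviations from cumulant estimates, and they apply all these results to compound Hawkes processes. Inequality \eqref{eq:old} goes back to \cite{PSTU}, and we know of no smaller constant in the literature. The Kolmogorov distance is better understood: for compound Poisson laws Korolev and Shevtsova \cite{KS} proved
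\begin{equation}\label{eq:KS}
d_K(I(f),G)\le0.3051\,\beta,
\end{equation}
and Shevtsova \cite{Sh} identified the asymptotically exact constant $2/(3\sqrt{2\pi})$. Our first result is the asymptotically exact constant in \eqref{eq:old}, with a remainder which is uniform over all kernels $f$ (Theorem \ref{thm:main}). Our second result concerns Hawkes processes with branching ratio $h<1$, for which the bounds of \cite{KT} grow like $(1-h)^{-5}$. We lower the exponent to $2$ in general and to $1/2$ for the two standard models, and both exponents are optimal. For these two models and non-negative marks we find the exact order of the error, which for the classical process includes the critical case $h=1$ (Theorem \ref{thm:hawkes} and Corollary \ref{cor:exact}).

The paper is organized as follows. Section \ref{sec:models} introduces the models and Section \ref{sec:informal} describes the results. Section \ref{sec:chaos} deals with the first chaos. Sections \ref{sec:shot}, \ref{sec:cluster} and \ref{sec:hawkes} treat shot noises, compound Poisson cluster processes and compound Hawkes processes, respectively. Section \ref{sec:conclusion} lists some open questions, and the lemmas are proved in Section \ref{sec:lemmas}.

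\section{The models}\label{sec:models}

Throughout, $c$ is a positive absolute constant which may change from line to line, $\varphi$ and $\Phi$ are the density and the distribution function of $G$, and $\widehat u(t)=\int e^{\ii tx}u(x)\,\dd x$. If $X$ has distribution function $F$, then $d_W(X,G)=\int|F-\Phi|\,\dd x$ and $d_K(X,G)=\sup|F-\Phi|$.

\subsection{First chaoses and Poisson shot noise random variables}

Let $\Pi$ be a Poisson measure with $\sigma$-finite mean measure $\alpha$. For $f\in L^2(\alpha)$ put $I(f):=\int f\,\dd(\Pi-\alpha)$. Suppose that $\|f\|_{L^2(\alpha)}=1$, and let $\nu$ be the image of $\alpha$ under $f$. The characteristic function of $I(f)$ is
\begin{equation}\label{eq:cf}
\chi(t)=e^{-t^2/2+\zeta(t)},\qquad
\zeta(t):=\int\Big(e^{\ii ty}-1-\ii ty+\frac{t^2y^2}{2}\Big)\nu(\dd y).
\end{equation}
A shot noise is a variable $S(C)=\sum_nH(C-X_n,Z_n)$, where $C\subset\R^d$ is a Borel set, $H$ is a measurable response and $\{(X_n,Z_n)\}$ is a Poisson process with mean measure $\lambda(x)\,\dd x\,\mathbb Q(\dd z)$. Its standardized version $T(C)$ equals $I(f)$, with $f(x,z)$ proportional to $H(C-x,z)$.

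\subsection{Compound Poisson cluster point processes}

Let the cluster centers form a Poisson process with $\sigma$-finite mean measure $\lambda$ on a Borel space $E$, and let each center generate a cluster independently. Fix a measurable $C\subset E$. Let $N_x$ be the number of points in $C$ of a cluster with center $x$, and let $N(C)$ be the total number of points in $C$. The cumulants and the coefficient of variation of $N(C)$ are
\[
\kappa_m:=\int\E N_x^m\,\lambda(\dd x),\qquad v:=\frac{\sqrt{\kappa_2}}{\kappa_1}=\frac{\sqrt{\Var N(C)}}{\E N(C)}.
\]
The points carry i.i.d.\ marks, independent of everything else and distributed as $M$, with $0<\E M^2<\infty$. We write $V(C)$ for the sum of the marks of the points in $C$, and
\[
W(C):=\frac{V(C)-\E V(C)}{\sqrt{\Var V(C)}},\qquad \mu_m:=\frac{\E|M|^m}{(\E M^2)^{m/2}}.
\]

\subsection{Compound Hawkes processes}

In a Hawkes process \cite{HO} a cluster consists of its center and all the descendants of the center. The children of a point $x$ form a Poisson process with mean measure $K(x,\cdot)$. We consider three settings. In the last two, $K(x,\dd y)=g(y-x)\,\dd y$ for a fertility function $g\ge0$ with $h:=\int g>0$, and the centers have constant intensity $\lambda>0$.

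\smallskip
\noindent(H1) \emph{General subcritical processes.} $E$, $\lambda$ and $K$ are arbitrary, $K(x,E)\le h$ for all $x$ and some $h\in(0,1)$, and $0<\E N(C)<\infty$.

\noindent(H2) \emph{Stationary processes.} $E=\R^d$, $h<1$, and $C$ is a bounded Borel set of positive measure. We put
\[
\omega(C):=\Leb(\overline C+\overline C-\overline C-\overline C)/\Leb(C).
\]
If $C$ is convex, then $\omega(C)\le8^d$ by the Rogers--Shephard inequality $\Leb(C-C)\le\binom{2d}{d}\Leb(C)$.

\noindent(H3) \emph{Classical processes.} $E=(0,\infty)$, $g=0$ on $(-\infty,0]$, $h\le1$ and $C=(0,t]$. We put
\[
J(t):=(1-h)t+\int_0^\infty\min\{s,t\}\,g(s)\,\dd s.
\]

\section{Informal description of the results}\label{sec:informal}

\noindent$(i)$ For every first chaos with unit variance, $d_W(I(f),G)\le c_*\beta+c\beta^2$. The Poisson law shows that $c_*=0.29765\ldots$ is optimal.

\noindent$(ii)$ If $\mu_3<\infty$, both distances between $W(C)$ and $G$ are at most $c\mu_3(1-h)^{-2}/\sqrt{\Var N(C)}$ under (H1).

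\noindent$(iii)$ If moreover $M\ge0$, both distances have order $\min\{1,v\}$ under (H3), and under (H2) with $C$ convex. Under (H3), $v$ has order $(\lambda J(t))^{-1/2}$.

\noindent$(iv)$ If in $(iii)$ the marks have an exponential moment, the moderate deviation principle at a scale $a_\ell\to\infty$ holds exactly when $a_\ell v_\ell\to0$.

\smallskip
For sums of i.i.d.\ variables with a \emph{fixed} law, Esseen \cite{E58} computed the limit of $\sqrt n\,d_W$, and Zolotarev \cite{Z} maximized its ratio to the third absolute moment; see also \cite{Go}. The number $c_*$ is Esseen's limit for the Poisson law. The difficulty in $(i)$ is uniformity, since $\nu$ may be close to a lattice or live on several scales, and then no Edgeworth expansion is available. We use a one-parameter family of band-limited approximations of the Heaviside function and \emph{let the parameter depend on the point $x$}. This matches the skewness term and the worst possible lattice term simultaneously, whereas the triangle inequality between them would give $0.41\ldots$. For $(ii)$--$(iv)$ we bound the higher cumulants by the true variance instead of the moments of the total progeny.

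\section{Gaussian approximation of the first chaos on the Poisson space}\label{sec:chaos}

\subsection{The optimal constant in the Wasserstein bound}

Let $U$ be uniform on $[-1/2,1/2]$ and independent of $G$. Since $\E|U+a|=\frac14+a^2-(|a|-\frac12)_+^2$ for real $a$, we have
\[
c_*:=\E\Big|U+\frac{G^2-1}{6}\Big|=\frac{11}{36}-\frac{11(1-\Phi(2))-2\varphi(2)}{18}=0.29765\ldots
\]

\begin{Theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every $\alpha$ and every $f$ with $\|f\|_{L^2(\alpha)}=1$ and $\beta:=\int|f|^3\,\dd\alpha<\infty$,
\[
d_W(I(f),G)\le c_*\beta+c\beta^2 .
\]
If $I(f)$ is a standardized Poisson variable with parameter $n\in\mathbb N$, then $\beta=n^{-1/2}$ and $d_W(I(f),G)/\beta\to c_*$ as $n\to\infty$. Hence $c_*$ cannot be replaced by a smaller number.
\end{Theorem}

The proof relies on two lemmas, which are shown in Section \ref{sec:lemmas}.

\begin{Lemma}\label{le:kernel}
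There are functions $e_p:\R\to\R$, $p\in[0,2/3]$, with the following properties.

\noindent$(a)$ $\one_{[0,\infty)}-e_p$ is continuous, $|e_p(x)|\le c/(1+x^2)$ and $|e_p(x)-e_{p'}(x)|\le c|p-p'|/(1+x^2)$.

\noindent$(b)$ $\widehat e_p(t)=\ii/t$ for $|t|\ge2\pi$. Outside $\{0,\pm2\pi\}$, $\widehat e_p$ is of class $C^2$ and its first two derivatives are bounded by $c$.

\noindent$(c)$ $\int e_p=p-\frac12$ and $\int|e_p|=\int_0^1|p-s|\,\dd s$.
\end{Lemma}

The function $\one_{[0,\infty)}-e_p$ is Beurling's majorant when $p=0$, and the best $L^1$ approximation of exponential type $2\pi$ when $p=1/2$; see \cite{V}. The case $p=0$ underlies Prawitz's smoothing inequality \cite{Pr}. The other values of $p$ correspond to non-symmetric $L^1$ approximation (cf.\ \cite{Ba}), and we construct $e_p$ by the classical interpolation method.

\begin{Lemma}\label{le:smooth}
Let $f$ be as in Theorem \ref{thm:main}, with $\beta\le1$, and let $F$ be the distribution function of $X:=I(f)$. Put
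\[
\beta_1:=\int_{|y|>3\beta}|y|^3\,\nu(\dd y),\qquad b:=\beta-\frac23\beta_1,\qquad
Q(x):=-\frac12\int\!\!\int_0^1y^3(1-s)^2\varphi''(x-sy)\,\dd s\,\nu(\dd y).
\]
Then, for all $x\in\R$ and $p\in[0,2/3]$,
\[
\Big|F(x)-\Phi(x)-Q(x)+b\Big(p-\frac12\Big)\varphi(x)-\E\,e_p\Big(\frac{x-X}{b}\Big)\Big|\le\frac{c\beta^2}{1+x^2}.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:old} we may assume $\beta\le1$. Replacing $f$ by $-f$ if necessary, we may also assume that
$\int_{|y|\le3\beta}y^3\,\nu(\dd y)=\theta b$ with $\theta\ge0$. Note that $\theta\le1$, because $\beta-\beta_1\le b$.

\noindent\emph{Step 1: The choice of $p$.} The jumps $|y|>3\beta$ contribute to $Q$ a function whose $L^1$ norm is at most
$\beta_1\|\varphi''\|_1/6=\frac23\varphi(1)\beta_1\le\beta_1/6$. In the contribution of the other jumps we replace $\varphi''(x-sy)$ by $\varphi''(x)$, at an $L^1$ cost of at most $c\int_{|y|\le3\beta}y^4\,\nu(\dd y)\le c\beta^2$. Thus
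\[
\Big\|Q-b\Big(w-\frac12\Big)\varphi\Big\|_1\le\frac{\beta_1}{6}+c\beta^2,\qquad\text{where }w(x):=\frac12+\frac{\theta(1-x^2)}{6}.
\]
Let $p(x):=w(x)_+\in[0,2/3]$. This function is even, and it is $1$-Lipschitz because $\theta x^2\le4$ on $\{w>0\}$. We apply Lemma \ref{le:smooth} at each $x$ with $p=p(x)$, integrate over $x$ and substitute $x=X+bu$. This gives
\begin{equation}\label{eq:step1}
d_W(X,G)\le b\,\E w(G)_-+b\int\E\,g_u(X+bu)\,\dd u+\frac{\beta_1}{6}+c\beta^2,\qquad g_u(x):=|e_{p(x)}(u)|.
\end{equation}

\noindent\emph{Step 2: Replacing $X+bu$ by $G$.} By Lemma \ref{le:kernel}$(a)$, the supremum and the Lipschitz constant of $g_u$ are at most $c/(1+u^2)$. So \eqref{eq:old} yields $|\E g_u(X+bu)-\E g_u(G+bu)|\le c\beta/(1+u^2)$. Since $g_u$ is even,
\[
|\E g_u(G+s)-\E g_u(G)|=\Big|\int g_u(x)\Big(\frac{\varphi(x-s)+\varphi(x+s)}{2}-\varphi(x)\Big)\dd x\Big|\le\frac{c\min\{1,s^2\}}{1+u^2}.
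\]
Moreover $\int\min\{1,b^2u^2\}(1+u^2)^{-1}\dd u\le4b$. Therefore, by Lemma \ref{le:kernel}$(c)$,
\[
\int\E\,g_u(X+bu)\,\dd u\le\E\int_0^1|w(G)_+-s|\,\dd s+c\beta .
\]

\noindent\emph{Step 3: The upper bound.} For every real $w$ we have $w_-+\int_0^1|w_+-s|\,\dd s=\int_0^1|w-s|\,\dd s$. Hence \eqref{eq:step1} becomes
\[
d_W(X,G)\le b\,\E\Big|U+\theta\,\frac{G^2-1}{6}\Big|+\frac{\beta_1}{6}+c\beta^2 .
\]
The expectation is an even and convex function of $\theta$, so it is at most $c_*$. Finally,
$c_*b+\beta_1/6=c_*\beta-\frac23(c_*-\frac14)\beta_1\le c_*\beta$.

\noindent\emph{Step 4: Optimality.} Let $F_n$ be the distribution function of the standardized Poisson variable with parameter $n$. Esseen's expansion for lattice laws \cite{E45} states that, uniformly in $x$,
\[
\sqrt n\,(F_n(x)-\Phi(x))=\varphi(x)\Big(\frac{1-x^2}{6}+\frac12-\{x\sqrt n\}\Big)+o(1),
\]
where $\{\cdot\}$ is the fractional part. Integrate the absolute value over $[-a,a]$. As $n\to\infty$, the fractional part averages to a uniform variable. Letting $a\to\infty$ we get $\liminf_n\sqrt n\int|F_n-\Phi|\ge c_*$, which matches the upper bound.
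\end{proof}

\subsection{A lower bound for non-negative kernels}

The next proposition is a reverse Berry--Esseen inequality in the spirit of \cite{HB}. A related asymptotic bound, under a fourth moment condition, is in \cite[Lemma 3.1]{HRS}.

\begin{Proposition}\label{prop:lower}
If $f\ge0$ and $\|f\|_{L^2(\alpha)}=1$, then
\[
c\min\{d_W(I(f),G),d_K(I(f),G)\}\ge\int\min\{f^2,f^3\}\,\dd\alpha\ge\frac34\min\Big\{1,\Big(\int f\,\dd\alpha\Big)^{-1}\Big\}.
\]
\end{Proposition}

\begin{proof}
For $t\in[1/2,1]$ write $\zeta(t)=\zeta_1-\ii\zeta_2$, where
\[
\zeta_1=\int\Big(\cos ty-1+\frac{t^2y^2}{2}\Big)\nu(\dd y)\ge0,\qquad \zeta_2=\int(ty-\sin ty)\,\nu(\dd y)\in[0,1/2].
\]
The second integrand is at least $y^3/c$ on $[0,1]$, and the first is at least $y^2/c$ on $[1,\infty)$. With $k_t(x):=\cos tx-\sin tx$, formula \eqref{eq:cf} gives
\[
\E k_t(I(f))-\E k_t(G)=e^{-t^2/2}\big(e^{\zeta_1}(\cos\zeta_2+\sin\zeta_2)-1\big)\ge e^{-1/2}\Big(\zeta_1+\frac{\zeta_2}{2}\Big)\ge\frac1c\int\min\{y^2,y^3\}\,\nu(\dd y).
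\]
Average $k_t$ against a fixed smooth probability density supported in $(1/2,1)$. The result is a Schwartz function $k$, and $\E k(I(f))-\E k(G)$ is at most $\|k'\|_\infty d_W$ and at most $\|k'\|_1d_K$. This proves the first inequality. For the second, integrate
$\min\{y^2,y^3\}\ge\epsilon y^2-\epsilon^2y/4$, valid for $y\ge0$ and $\epsilon\in[0,1]$, with $\epsilon=\min\{1,1/\int f\,\dd\alpha\}$.
\end{proof}

\section{Application to Poisson shot noise random variables}\label{sec:shot}

Applying Theorem \ref{thm:main} to the kernel of $T(C)$ gives the following.

\begin{Corollary}\label{cor:shot}
Put $m_k:=\int\lambda(x)\,\E|H(C-x,Z_1)|^k\,\dd x$. If $0<m_2<\infty$ and $m_3<\infty$, then
\[
d_W(T(C),G)\le c_*\frac{m_3}{m_2^{3/2}}+c\,\frac{m_3^2}{m_2^3}.
\]
\end{Corollary}

The corollary covers all the models of \cite{KT}, including the wireless interference and the generalized compound Hawkes processes. The constant $c_*$ remains optimal for shot noises, as the response $H(C,z)=\one_C(0)$ shows.

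\section{Application to compound Poisson cluster point processes}\label{sec:cluster}

\begin{Proposition}\label{prop:cluster}
Assume $0<\kappa_2<\infty$ and that, for some $\Theta\ge1$,
\begin{equation}\label{eq:Theta}
\kappa_m\le m!\,\Theta^{m-2}\kappa_2\qquad\text{for all }m\ge3.
\end{equation}
Put $\epsilon:=\Theta/\sqrt{\kappa_2}$, and let $\rho$ be either $d_W$ or $d_K$.

\noindent$(i)$ If $\mu_3<\infty$, then $\rho(W(C),G)\le c\mu_3\epsilon$.

\noindent$(ii)$ If $M\ge0$, then $\rho(W(C),G)\ge c^{-1}\min\{1,v\}$.

\noindent$(iii)$ If, for some $\gamma\ge0$ and $a_0\ge1$,
\begin{equation}\label{eq:marks}
\mu_m\le a_0^{m-2}(m!)^{1+\gamma}\qquad\text{for all }m\ge3,
\end{equation}
then the cumulants of $W(C)$ satisfy $|\mathrm{cum}_m(W(C))|\le(m!)^{1+\gamma}(72a_0\epsilon)^{m-2}$ for all $m\ge3$.
\end{Proposition}

\begin{proof}
Normalize $\E M^2=1$, put $\bar m:=\E M$, and let $S_n$ be a sum of $n$ independent marks. The variable $V(C)$ is compound Poisson, and the kernel $f$ of $W(C)$ is the sum of the marks of a cluster in $C$ divided by $s_V$, where
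\[
s_V^2:=\Var V(C)=(1-\bar m^2)\kappa_1+\bar m^2\kappa_2\ge\max\{\kappa_1,\bar m^2\kappa_2\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Theta}, $\kappa_2^2\le\kappa_1\kappa_3\le6\Theta\kappa_1\kappa_2$. Hence $\kappa_2\le6\Theta\kappa_1$ and $v\le6\epsilon$.

\noindent\emph{Proof of Part $(i)$.} The Marcinkiewicz--Zygmund inequality gives $\E|S_n|^3\le c(|\bar m|^3n^3+\mu_3n^{3/2})$. Since $\int\E N_x^{3/2}\lambda(\dd x)\le\sqrt{\kappa_1\kappa_2}$, we get
$\beta\le c(\kappa_3\kappa_2^{-3/2}+\mu_3v)\le c\mu_3\epsilon$. Now use \eqref{eq:old} and \eqref{eq:KS}.

\noindent\emph{Proof of Part $(ii)$.} Here $f\ge0$ and $\int f\,\dd\alpha=\bar m\kappa_1/s_V\le1/v$, so Proposition \ref{prop:lower} applies.

\noindent\emph{Proof of Part $(iii)$.} We have $\mathrm{cum}_m(V(C))=\int\E S_{N_x}^m\,\lambda(\dd x)$ and
\[
\E S_n^m=\sum_\sigma n(n-1)\cdots(n-|\sigma|+1)\prod_{\bl\in\sigma}\E M^{|\bl|},
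\]
where $\sigma$ runs over the partitions of $\{1,\ldots,m\}$. By \eqref{eq:marks}, a partition with $k$ blocks, $j$ of which are singletons, contributes to the cumulant at most
\[
\kappa_k|\bar m|^j\,a_0^{m-2}(m!)^\gamma\prod_{\bl\in\sigma}|\bl|!
\]
in absolute value. Put $z:=3\epsilon s_V$. Then $\Theta|\bar m|\le z$ and $1\le\Theta\le z^2$. If $j\ge2$, then
\[
\kappa_k|\bar m|^j\le k!\,s_V^2(\Theta|\bar m|)^{j-2}\Theta^{k-j}\le k!\,s_V^2z^{2k-j-2}.
\]
If $j\le1$, then $k-j\ge1$, and $\kappa_k\le6k!\,\Theta^{k-1}\kappa_1$ gives
\[
\kappa_k|\bar m|^j\le6k!\,s_V^2(\Theta|\bar m|)^j\Theta^{k-j-1}\le6k!\,s_V^2z^{2k-j-2}.
\]
In both cases $2k-j\le m$. Finally, $\sum_\sigma|\sigma|!\prod_{\bl\in\sigma}|\bl|!=2^{m-1}m!$, because both sides count the permutations cut into consecutive pieces. Thus
$|\mathrm{cum}_m(W(C))|\le6\cdot2^{m-1}(m!)^{1+\gamma}(3a_0\epsilon)^{m-2}$, and the claim follows.
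\end{proof}

We recall what such cumulant bounds imply (see \cite{SS,DE} and \cite[Theorem 4.3]{KT}). Let $Y_\ell$ be standardized variables with $|\mathrm{cum}_m(Y_\ell)|\le(m!)^{1+\gamma}/\Delta_\ell^{m-2}$ for all $m\ge3$. If $a_\ell\to\infty$ and $a_\ell=o(\Delta_\ell^{1/(1+2\gamma)})$, then $Y_\ell/a_\ell$ satisfies the large deviation principle with speed $a_\ell^2$ and rate function $x^2/2$. We call this the moderate deviation principle at scale $a_\ell$. The Bernstein-type inequality and the Normal approximation with Cram\'er correction of \cite[Definition 4.2]{KT} also hold, with the same parameters $\gamma$ and $\Delta_\ell$.

\section{Application to compound Hawkes processes}\label{sec:hawkes}

\subsection{Gaussian approximation and moderate deviations}

\begin{Theorem}\label{thm:hawkes}
Put
\[
\varepsilon:=\frac{1}{(1-h)^2\sqrt{\Var N(C)}}\ \text{ under (H1)},\qquad
\varepsilon:=\omega(C)^2v\ \text{ under (H2)},\qquad
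\varepsilon:=v\ \text{ under (H3)},
\]
and let $\rho$ be either $d_W$ or $d_K$. If $\mu_3<\infty$, then $\rho(W(C),G)\le c\mu_3\varepsilon$. If \eqref{eq:marks} holds, then
\[
|\mathrm{cum}_m(W(C))|\le(m!)^{1+\gamma}(ca_0\varepsilon)^{m-2},\qquad m\ge3.
\]
Moreover,
\begin{equation}\label{eq:v}
v^2\le\frac{1}{\lambda(1-h)\Leb(C)}\ \text{ under (H2)},\qquad
\frac{1}{6\lambda J(t)}\le v^2\le\frac{8}{\lambda J(t)}\ \text{ under (H3)}.
\end{equation}
\end{Theorem}

The theorem follows at once from Proposition \ref{prop:cluster} and the next lemma, which is proved in Section \ref{sec:lemmas}.

\begin{Lemma}\label{le:cum}
In each of the three settings $0<\kappa_2<\infty$, and \eqref{eq:Theta} holds with $\Theta=c(1-h)^{-2}$ under (H1), $\Theta=c\,\omega(C)^2\kappa_2/\kappa_1$ under (H2), and $\Theta=c\,\kappa_2/\kappa_1$ under (H3). The estimates \eqref{eq:v} hold.
\end{Lemma}

\begin{Corollary}\label{cor:exact}
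Assume $M\ge0$ and $\mu_3<\infty$, and let $\rho$ be either $d_W$ or $d_K$.

\noindent$(i)$ Under (H3),
\[
\frac1c\min\Big\{1,\frac1{\sqrt{\lambda J(t)}}\Big\}\le\rho(W((0,t]),G)\le c\mu_3\min\Big\{1,\frac1{\sqrt{\lambda J(t)}}\Big\}.
\]

\noindent$(ii)$ Under (H2) with $C$ convex, $c^{-1}\min\{1,v\}\le\rho(W(C),G)\le c\,64^d\mu_3\min\{1,v\}$.

\noindent$(iii)$ Consider a sequence of models as in $(i)$ or $(ii)$, in which $d$ and the law of $M$ are fixed while $\lambda$, $g$ and $C$ vary arbitrarily. Then $W_\ell(C_\ell)$ converges in law to $G$ if and only if $v_\ell\to0$. If $M$ has an exponential moment and $a_\ell\to\infty$, then the moderate deviation principle at scale $a_\ell$ holds if and only if $a_\ell v_\ell\to0$.
\end{Corollary}

\begin{proof}
Parts $(i)$ and $(ii)$ follow from Theorem \ref{thm:hawkes}, Proposition \ref{prop:cluster}$(ii)$ and $\rho\le2$. They imply the first claim of $(iii)$. An exponential moment gives \eqref{eq:marks} with $\gamma=0$, so the condition $a_\ell v_\ell\to0$ is sufficient. Conversely, $V\ge0$ gives $W_\ell(C_\ell)\ge-1/v_\ell$. If $a_\ell v_\ell\ge\delta>0$ along a subsequence, then $\PP(W_\ell(C_\ell)/a_\ell<-2/\delta)=0$ along it, which contradicts the large deviation lower bound.
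\end{proof}

\begin{Remark}\label{re:sharp}\rm
If the centers have intensity $\lambda\one_B$, as in \cite{KT}, then $\Var N(C)\ge\lambda\Leb(B\cap C)$. So under (H1)
\[
\rho(W(C),G)\le\frac{c\mu_3}{(1-h)^2\sqrt{\lambda\Leb(B\cap C)}}.
\]
The exponent $2$ is optimal here. Take $E=\R$, $M\equiv1$, a fertility function of mass $h$, and $L:=(1-h)^{-1}$. Let $B=C$ be the union of $(0,a)$ and of $n$ intervals of length $aL^3/n$, all at mutual distances at least $n$. The total progeny $Z$ has $\E Z^2=L^3$ and $\E Z^3=(1+2h)L^5$. Letting $n\to\infty$ and then $a\to\infty$, dominated convergence gives $\kappa_m/(\lambda a)\to\E Z^m+L^3$. Hence $\beta\sqrt{\lambda\Leb(C)}$, which does not depend on $\lambda$, has a limit larger than $L^2/3$. For fixed $n$ and $a$, $\int\min\{f^2,f^3\}\,\dd\alpha\sim\beta$ as $\lambda\to\infty$, and Proposition \ref{prop:lower} applies.
\end{Remark}

\subsection{Comparison with some related literature}

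\noindent\emph{Gaussian approximation.} For a fixed subcritical $g$ with $\int sg(s)\,\dd s<\infty$, Wasserstein bounds of order $t^{-1/2}$ were proved in \cite{HHKR,KPR}. Corollary 7.3 of \cite{KT} removes the moment condition and gives
\[
d_W(W(C),G)\le\frac{\mu_3(1+2h)}{(1-h)^5\sqrt{\lambda\Leb(B\cap C)}}.
\]
For $h<1$ and $C=(0,t]$ this tends to zero only if $\lambda t(1-h)^{10}\to\infty$, whereas by Theorem \ref{thm:hawkes} it is enough that $\lambda t(1-h)\to\infty$. Since $J(t)\sim(1-h)t$ as $t\to\infty$, the exponent $1/2$ of $1-h$ is optimal. We mention that \cite[Lemma 6.2]{KT} needs an extra hypothesis, such as $C\subset B$ or $B\subset C$: for disjoint sets its right-hand side vanishes while its left-hand side need not. We do not use that lemma. On the other hand, Theorem \ref{thm:hawkes} uses the rule by which children are placed, which the generalized Hawkes processes of \cite{KT} leave unspecified.

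\smallskip
\noindent\emph{Critical and nearly unstable processes.} Jaisson and Rosenbaum \cite{JR} obtain non-Gaussian limits when $g$ has a finite first moment and $t(1-h)$ is of order one. For $h=1$, Horst and Xu \cite{HX} obtain a non-Gaussian limit if $\int sg(s)\,\dd s<\infty$. They obtain a Gaussian functional limit if this integral is infinite and the tail of $g$ is regularly varying. By Corollary \ref{cor:exact}, for $h=1$ and fixed $\lambda$, the variable $N((0,t])$ is asymptotically Normal if and only if $\int sg(s)\,\dd s=\infty$. No regular variation is needed, and the exact rate is $(\int\min\{s,t\}g(s)\,\dd s)^{-1/2}$. Fluctuations and moderate deviations of critical and nearly critical space-time processes around a hydrodynamic limit are studied in \cite{GWZ}.

\smallskip
\noindent\emph{Moderate deviations.} Corollary 7.4 of \cite{KT} has $\Delta$ of order $(1-h)^6\sqrt{\lambda t}$ as $h\uparrow1$. For a fixed mark law satisfying \eqref{eq:marks}, Theorem \ref{thm:hawkes} gives $\Delta$ of order $\sqrt{\lambda J(t)}\ge\sqrt{\lambda(1-h)t}$. Furthermore, \eqref{eq:marks} is weaker by a factor $m!$ than the condition $\mu_m\le(m!)^\gamma$ of \cite{KT}. For exponential marks and a fixed subcritical process, the admissible scales grow from $o(t^{1/6})$ in \cite{KT} to the full range $o(t^{1/2})$.

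\section{Conclusion}\label{sec:conclusion}

We found the asymptotically exact constant in the Wasserstein bound for the first Poisson chaos, and the exact order of the Gaussian approximation error for the two standard Hawkes models with non-negative marks. We did not compute the constant $c$ in Theorem \ref{thm:main}, so the theorem improves \eqref{eq:old} for $\beta$ below an absolute threshold. The best constant valid for all $\beta$ remains open. Numerically, the Poisson law with parameter one gives $d_W/\beta\approx0.32$, which suggests that it is slightly larger than $c_*$. The exact order of the error for signed marks is also open.

\section{Proofs of Lemmas \ref{le:kernel}, \ref{le:smooth} and \ref{le:cum}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{le:kernel}}

With removable singularities filled in by continuity, define
\[
s_p(x):=\frac{p\,\sin(\pi x)\sin(\pi(x-p))}{\pi\sin(\pi p)},\qquad
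l_p(x):=\frac{s_p(x)}{x(x-p)},\qquad
k_p(x):=\frac{s_p(x)}{x}+\sum_{n\ge0}l_p(x-n),
\]
and $e_p:=\one_{[0,\infty)}-k_p$. Up to a smooth factor in $p$, $l_p$ is a product of two translates of $\sin(\pi x)/x$. So $|l_p(x)|+|\partial_pl_p(x)|\le c/(1+x^2)$, and the series converges boundedly and locally uniformly. It follows that $k_p$ is bounded, continuous and uniformly Lipschitz in $p$. Each of its terms has a Fourier transform, in the sense of distributions, supported in $[-2\pi,2\pi]$, and so the same is true of $k_p$.

The partial fraction expansion of the cotangent gives $\sum_{n\in\mathbb Z}l_p(x-n)=1$. We use this for $x>0$, and for both signs of $x$ we use $1/u=\sum_{n\ge0}[(u+n)(u+n+1)]^{-1}$ with $u=|x|$. We obtain
\begin{equation}\label{eq:ep}
e_p(x)=-(1-p)\,s_p(x)\sum_{n\ge0}\frac{1}{(|x|+n)(|x|+n+q)(|x|+n+1)},\qquad
q:=\begin{cases}1-p,&x>0,\\ p,&x<0.\end{cases}
\end{equation}
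For $|x|\ge1$ the series and its derivative in $q$ are $O(x^{-2})$, which completes the proof of $(a)$.

The Fourier transform of $\one_{[0,\infty)}$ equals $\ii/t$ away from the origin, and $\widehat e_p$ is continuous. Hence $\widehat e_p(t)=\ii/t$ for $|t|\ge2\pi$. As $|x|\to\infty$, the series in \eqref{eq:ep} equals $\frac1{2x^2}+\frac{1-2q}{6|x|^3}+O(x^{-4})$. Therefore, on the whole line and uniformly in $p$,
\[
e_p(x)=-(1-p)\,s_p(x)\Big(\frac{1}{2(1+x^2)}+\frac{(2p-1)x}{6(1+x^2)^2}\Big)+O\Big(\frac1{(1+x^2)^2}\Big).
\]
The Fourier transform of the remainder has two bounded continuous derivatives. The transforms of the two rational functions are multiples of $e^{-|t|}$ and $te^{-|t|}$, and $s_p$ is a combination of $1$ and $e^{\pm2\pi\ii x}$ with bounded coefficients. This proves $(b)$.

For $(c)$ we may assume $p>0$, by $(a)$. The function $\sum_{n\in\mathbb Z}e_p(x+n)$ is continuous on $(0,1)$. For $j\ne0$ its Fourier coefficient is $\widehat e_p(2\pi j)=\ii/(2\pi j)$, which is also that of $-x$. By \eqref{eq:ep} it vanishes at $x=p$, so it equals $p-x$. Again by \eqref{eq:ep}, all its terms have the same sign, because $s_p$ has period one. Hence $\sum_n|e_p(x+n)|=|p-x|$. Integrating the two identities over $(0,1)$ gives $(c)$. \qed

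\subsection{Proof of Lemma \ref{le:smooth}}

Put $\tau:=2\pi/b$, $\delta(t):=\min\{|t|,||t|-\tau|\}$ and $\psi(t):=\int(1-\cos ty)\,\nu(\dd y)$, so that $|\chi|=e^{-\psi}$.

\smallskip
\noindent\emph{Step 1: We show that $\psi\ge\delta^2/12$ on $[-\tau,\tau]$.} Let $Y$ have law $y^2\nu(\dd y)$, so that $\E|Y|=\beta$, and let $\mathcal E:=\{|Y|\le3\beta\}$. Then $\PP(\mathcal E^c)\le\beta_1/(3\beta)\le1/3$. The number $\bar b:=\E[|Y|\mid\mathcal E]$ is at most $\beta$, and so
$\bar b=\beta-\beta_1+\PP(\mathcal E^c)\bar b\le b$. The inequality $\sin(\pi u)\ge\pi u(1-u)$ on $[0,1]$ gives $1-\cos s\ge\frac{s^2}{2}(1-\frac{|s|}{2\pi})_+^2$. By Jensen's inequality conditionally on $\mathcal E$,
\[
\psi(t)\ge\frac{t^2}{2}\,\E\Big(1-\frac{|tY|}{2\pi}\Big)_+^2\ge\frac{t^2}{3}\Big(1-\frac{|t|}{\tau}\Big)^2\ge\frac{\delta(t)^2}{12},\qquad|t|\le\tau.
\]

\noindent\emph{Step 2: The Fourier transform of the error.} Let $r(x)$ be the expression whose absolute value we must bound. It is integrable, and it is continuous by Lemma \ref{le:kernel}$(a)$. Taylor's formula gives $\widehat Q(t)=\frac\ii t\zeta(t)e^{-t^2/2}$. Put $\widetilde\chi:=e^{-t^2/2}(1+\zeta)$ and $D(t):=\ii/t-b\,\widehat e_p(bt)$. Since $\widehat e_p(0)=p-\frac12$, we have $\widehat r=A_1+A_2$, where
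\[
A_1:=D\cdot(\chi-\widetilde\chi),\qquad A_2(t):=b\,e^{-t^2/2}\big(\widehat e_p(0)-\widehat e_p(bt)-\widehat e_p(bt)\zeta(t)\big).
\]
We claim that
\begin{equation}\label{eq:rhat}
|\widehat r^{\,(j)}(t)|\le c\beta^2e^{-\delta(t)^2/25},\qquad j=0,1,2,\quad t\notin\{0,\pm\tau\}.
\end{equation}
We use $b\le\beta\le1$, Lemma \ref{le:kernel}$(b)$ and the elementary bound $|\zeta^{(j)}(t)|\le\beta|t|^{3-j}$. These give at once $|A_2^{(j)}(t)|\le c\beta^2e^{-t^2/4}$. For $A_1$ there are three regions.

If $|t|\ge\tau$, then $D=0$.

If $0<|t|\le\tau/2$, then $|D^{(j)}(t)|\le c|t|^{-1-j}$, and
\[
\chi-\widetilde\chi=\zeta^2\int_0^1(1-s)\,e^{-t^2/2+s\zeta}\,\dd s .
\]
By Step 1 the real part of the exponent is $-(1-s)t^2/2-s\psi\le-t^2/12$. Hence $|(\chi-\widetilde\chi)^{(j)}(t)|\le c\beta^2|t|^{6-j}e^{-t^2/13}$, and so $|A_1^{(j)}(t)|\le c\beta^2e^{-t^2/25}$.

If $\tau/2\le|t|<\tau$, then $|D'|+|D''|\le cb^2$. Since $D(\pm\tau)=0$, also $|D|\le cb^2\delta$. The logarithmic derivative of $\chi$ is $\int\ii y(e^{\ii ty}-1)\,\nu(\dd y)$. Its modulus is at most $\sqrt{2\psi}$ by the Cauchy--Schwarz inequality, and its derivative has modulus at most $1$. Hence $|\chi^{(j)}|\le ce^{-\psi/2}\le ce^{-\delta^2/24}$. Moreover $|\widetilde\chi^{(j)}(t)|\le ce^{-t^2/4}$. This proves \eqref{eq:rhat}.

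\smallskip
\noindent\emph{Step 3: Inversion.} By \eqref{eq:rhat} and Fourier inversion, $|r(x)|\le c\beta^2$ for all $x$. The function $\widehat r$ is continuous, and $\widehat r\,'$ has at most three jumps, each of size at most $c\beta^2$. Integrating by parts twice in the inversion formula gives $x^2|r(x)|\le c\beta^2$. \qed

\subsection{Proof of Lemma \ref{le:cum}}

Write $Ku(x):=\int u(y)K(x,\dd y)$, $R:=\sum_{n\ge0}K^n$ and $u_m(x):=\E N_x^m$. When $h<1$ put $L:=(1-h)^{-1}$.

\smallskip
\noindent\emph{Step 1: A recursion for the moments.} The following recursion is standard (cf.\ \cite{JHR}). The variable $N_x-\one_C(x)$ is compound Poisson, so the cumulants of $N_x$ are $u_1=\one_C+Ku_1$ and $Ku_j\le u_j$ for $j\ge2$. Express the moments in terms of the cumulants, first for clusters cut at generation $n$, and then let $n\to\infty$. Monotone convergence gives
\begin{equation}\label{eq:rec}
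u_1=R\one_C,\qquad u_2=R(u_1^2),\qquad u_m\le\sum_{\sigma:\,|\sigma|\ge2}R\Big(\prod_{\bl\in\sigma}u_{|\bl|}\Big),
\end{equation}
where $\sigma$ runs over the partitions of $\{1,\ldots,m\}$.

Define $q_1:=1$ and $q_m:=\sum_{|\sigma|\ge2}q_\sigma$, where $q_\sigma:=\prod_{\bl\in\sigma}q_{|\bl|}$. The sums $y_n:=\sum_{m\le n}q_m3^{-m}/m!$ satisfy $y_{n+1}\le\frac13+e^{y_n}-1-y_n$, so $y_n\le1/2$ by induction. Thus $q_m\le27^{m-2}m!$ for $m\ge3$, and it suffices to prove \eqref{eq:Theta} with $q_m$ in place of $m!$.

In all three settings $u_1$ is bounded and $K(x,E)\le1$. Jensen's inequality gives
$u_1^3-K(u_1^3)\le u_1^3-(u_1-\one_C)^3\le3u_1^2$. Applying $K^n$, summing over $n$ and using $K^nu_1\to0$, we obtain
\begin{equation}\label{eq:cube}
u_1^3\le3u_2 .
\end{equation}

\noindent\emph{Step 2: The setting (H1).} We first show that
\begin{equation}\label{eq:exc}
R(w^{4/3})\le4Lw\qquad\text{whenever }0\le w\le1\text{ and }Kw\le w.
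\end{equation}
Let $\eta(s):=4s-3s^{4/3}$ on $[0,1]$ and $\eta(s):=1$ for $s>1$. This function is concave and non-decreasing, with $\eta(0)=0$. By Jensen's inequality and the tangent line inequality,
\[
K(\eta(w))\le h\,\eta(w/h)\le h\,\eta(w)+(1-h)\,w\,\eta'(w).
\]
Since $\eta(s)-s\eta'(s)=s^{4/3}$ on $[0,1]$, we get $(1-h)w^{4/3}\le\eta(w)-K(\eta(w))$. Applying $K^n$ and summing gives \eqref{eq:exc}.

We have $u_1\le L$ and $u_2\le L^3$. With $w=u_1/L$, \eqref{eq:exc} gives $u_2\le4L^2u_1$, so $\kappa_2<\infty$. Now take $w:=u_2/L^3$ and $\vartheta:=6L^2$. We prove by induction that
\[
u_m\le q_m\vartheta^{m-2}u_2,\qquad m\ge2.
\]
Let $m\ge3$. By \eqref{eq:cube} for $j=1$, and by the induction hypothesis for $2\le j<m$,
\begin{equation}\label{eq:uj}
u_j\le q_j\vartheta^{j-1}\cdot\tfrac32Lw^{1/3}\le q_j\vartheta^j .
\end{equation}
In \eqref{eq:rec} the partition into singletons contributes $R(u_1^m)\le L^{m-2}u_2$. Any other partition has a block of size at least $2$. We bound this block by the induction hypothesis, a second block by the first inequality in \eqref{eq:uj}, and the remaining blocks by the second. By \eqref{eq:exc} the contribution is at most
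\[
q_\sigma\vartheta^{m-3}\cdot\tfrac32L^4R(w^{4/3})\le q_\sigma\vartheta^{m-2}u_2 .
\]
This completes the induction, and integration against $\lambda$ gives the claim.

\smallskip
\noindent\emph{Step 3: The setting (H2).} For a finite measure $\xi$ write $\xi\star u(x):=\int u(x+y)\,\xi(\dd y)$. These operators commute, and $Ru=r\star u$, where $r:=\delta_0+\sum_{n\ge1}g^{*n}$ has mass $L$. Thus
\[
\kappa_1=\lambda L\,\Leb(C),\qquad\kappa_2=\lambda L\,\|u_1\|_2^2\le\lambda L^3\Leb(C),
\]
which gives the first estimate in \eqref{eq:v}. Put $\Lambda:=\int r(y+\overline C-\overline C)\,r(\dd y)\ge1$. If both $x+y$ and $x+y'$ lie in $C$, then $y'\in y+C-C$. Hence
\[
u_1(x)^2\le\int\one_C(x+y)\,r(y+\overline C-\overline C)\,r(\dd y)=\Lambda\,\xi\star\one_C(x)
\]
for a probability measure $\xi$. In particular $u_1\le\Lambda$, and $u_1^k\le\Lambda^{k-1}\xi\star\one_C$ for $k\ge2$.

We prove by induction that $u_m\le q_m\Lambda^{m-1}\xi_m\star u_1$ for some probability measures $\xi_m$, starting from $\xi_1=\delta_0$. Let $\sigma$ have $k\ge2$ blocks, and let $\bar\xi$ be the average of the measures $\xi_{|\bl|}$, $\bl\in\sigma$. The inequality between the geometric and arithmetic means and Jensen's inequality give
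\[
\prod_{\bl\in\sigma}u_{|\bl|}\le q_\sigma\Lambda^{m-k}\,\bar\xi\star(u_1^k)\le q_\sigma\Lambda^{m-1}(\bar\xi*\xi)\star\one_C .
\]
Applying $R$ replaces $\one_C$ by $u_1$, and summing over $\sigma$ completes the induction. Therefore $\kappa_m\le q_m\Lambda^{m-1}\kappa_1$.

It remains to bound $\Lambda$. Let $C':=\overline C+\overline C-\overline C$. If $y'-y\in\overline C-\overline C$, then $C-y\subset C'-y'$. Hence
\[
\Lambda\,\Leb(C)\le\int R\one_C\cdot R\one_{C'}\,\dd x\le\|u_1\|_2\,\|R\one_{C'}\|_2 .
\]
Moreover $\one_{C'}(x)\le\Leb(C)^{-1}\int_{C'-\overline C}\one_C(x-z)\,\dd z$, so Minkowski's inequality gives $\|R\one_{C'}\|_2\le\omega(C)\|u_1\|_2$. Thus $\Lambda\le\omega(C)\kappa_2/\kappa_1$, and $\kappa_m\le q_m(\omega(C)^2\kappa_2/\kappa_1)^{m-2}\kappa_2$ for $m\ge3$.

\smallskip
\noindent\emph{Step 4: The setting (H3).} Define $r$ as in Step 3. It is now a locally finite renewal measure, and $u_1(x)=r([0,t-x])\one_C(x)$. The renewal equation reads $\int_{[0,s]}J'(s-y)\,r(\dd y)=1$, where $J'(s)=1-\int_0^sg\ge0$. Integrating, we get $\int_{[0,s]}J(s-y)\,r(\dd y)=s$. Using this at $s$ and at $2s$ gives Erickson's inequality \cite{Er}:
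\[
\frac{s}{J(s)}\le r([0,s])\le\frac{2s}{J(s)}.
\]
Put $a:=r([0,t])\ge1$ and $\bar u:=t^{-1}\int_0^tu_1\,\dd x$. Since $J$ is non-decreasing,
\[
\bar u\ge\frac{t}{2J(t)},\qquad a\le\frac{2t}{J(t)}\le4\bar u .
\]
Since $u_1\le a\one_C$, induction in \eqref{eq:rec} gives $u_m\le q_ma^{2m-2}u_1$. Indeed, a product over $k\ge2$ blocks is at most $q_\sigma a^{2m-k}\one_C$. Hence $\kappa_m\le q_ma^{2m-2}\kappa_1$.

On the other hand $\kappa_1=\lambda t\bar u$, while \eqref{eq:cube} and Jensen's inequality give $\kappa_2\ge\lambda t\bar u^3/3$. So $a^2\le48\kappa_2/\kappa_1$, and $\kappa_m\le q_m(48^2\kappa_2/\kappa_1)^{m-2}\kappa_2$ for $m\ge3$. Finally,
\[
\frac{1}{6\lambda J(t)}\le\frac{\bar u}{3\lambda t}\le v^2\le\frac{a^2}{\lambda t\bar u}\le\frac{8}{\lambda J(t)}.
\]
This is the second estimate in \eqref{eq:v}. \qed

\end{document}
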